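# A Short Proof of Practical Safety for Adaptive Control Barrier Functions in Singularly Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive control barrier function (CBF) designed on a reduced-order model can keep a singularly perturbed system practically safe. We give a short proof of this property, which was formulated by Krishnamurthy and Khorrami. As in their work, states and inputs remain in compact sets, the input rate is bounded, the frozen fast subsystem is exponentially input-to-state stable, and the CBF inequality has a positive margin. For small $\varepsilon$ and a safe initial slow state, we show that the constraint violation is $O(\varepsilon)$ at all times and vanishes after a time $O(\varepsilon)$, in place of $O(\varepsilon\log(1/\varepsilon))$. The CBF inequality is needed only where the barrier function is zero. The same argument gives their explicit bound on $\varepsilon$ under two conditions that their proof uses but their assumptions do not state: the barrier and mismatch inequalities persist outside the safe set, and the fast stability estimate persists while the slow state and input move. Two examples show that this explicit bound is false if either condition is omitted.

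## I. Introduction

CBFs enforce a state constraint through an inequality on the derivative of a function that defines the safe set [2], [3]. For a plant with slow and fast dynamics, it is convenient to impose this inequality on the reduced-order model of singular perturbation theory [4]. One must then determine how much safety is lost through the neglected fast dynamics.

Krishnamurthy and Khorrami [1] addressed this question for systems with unknown parameters. Their main result [1, Thm. 1] makes three assertions:

- For small $\varepsilon$, the violation of the slow constraint is $O(\varepsilon)$ after a transient of length $O(\varepsilon\log(1/\varepsilon))$.
- The constraint in fact holds exactly after such a transient.
- An explicit formula gives a sufficient bound on $\varepsilon$.

Their proof differentiates the slow manifold to obtain tracking error dynamics and bounds the error to order $\varepsilon$. It then passes this bound through a mismatch function into a nonlinear differential inequality for the CBF.

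In closely related work, Di Gregorio, Carnevale, and Notarstefano [5], [6] combine the reduced CBF with a boundary-layer Lyapunov function. For differentiable feedback laws, they obtain an invariant subset of the full state space. Their conclusion is different, since it restricts the initial fast state. Two-time-scale safety filters for networks are studied in [7], and singular perturbations appear as an application of robust safety in [8].

In this paper, we freeze the slow state and the input *at the moment the trajectory leaves the safe set*. At that moment, the reduced model points inward with a fixed margin. It therefore suffices to locate the fast state to a fixed accuracy, which takes one application of the frozen stability estimate. Integrating a constant lower bound on the CBF derivative then gives strict safety after a time $O(\varepsilon)$, and practical safety follows at once. This proves the first two assertions without error dynamics, a mismatch function, a Lyapunov function, or a nonlinear comparison argument.

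The third assertion is false under the assumptions as printed in [1]. We prove it, with the same formula, under those assumptions in the form in which the proof in [1] applies them (Assumption 5 below). We also give a substitute bound that is valid under the printed assumptions.

The ingredients of the proof are familiar. Freezing is the classical approach to slowly varying systems [4, Ch. 9], and a general trajectory-based treatment of input-to-state stability (ISS) on two time scales is given in [9]. Arguing from a last exit time is standard for barrier certificates. Bounding the loss of safety by the transient length times a derivative bound already appears in [1, Remark 1], for initial states with a positive safety reserve. Our contribution is to combine these ideas at the exit time, so that no such reserve is needed.

**Paper Outline:** Section II describes the system and the adaptive CBF inequality. Slow-state safety is proved in Section III, and a fast constraint is added in Section IV. Section V gives the two counterexamples, and Section VI concludes.

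## II. System Structure and Preliminaries

**System model:** Write $w=(x,u)$ for the pair of slow state and input, and consider
$$
\begin{aligned}
\dot x&=F(w,z,\theta):=f(x,z,\theta)+g(x,z,\theta)u,\\
\varepsilon\dot z&=R(w,z,\theta):=r(x,z,\theta)+s(x,z,\theta)u .
\end{aligned}\tag{1}
$$
The following standing conventions are those of [1].

- The unknown constant $\theta$ lies in a compact convex set $\Theta$. An estimate $\hat\theta(t)\in\Theta$ satisfies $\|\theta-\hat\theta(t)\|\le\beta_\theta(t)$ with $\beta_\theta$ known.
- Closed-loop solutions exist for all $t\ge0$ and keep $x,z,u$ in compact sets $\mathcal X,\mathcal Z,\mathcal U$.
- The input is Lipschitz in time, with $\|\dot u\|\le\overline U$.

Put $\mathcal W=\mathcal X\times\mathcal U$. Let $M_x>0$ bound $\|\dot x\|$ along the solutions considered; by compactness it can be chosen independently of $\varepsilon$. With $V=M_x+\overline U$, we have
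$$
\|w(t)-w(t')\|\le V|t-t'|. \tag{2}
$$
The slow manifold $\phi$ is defined by $R(w,\phi(w,\theta),\theta)=0$.

**Assumption 1** (Regularity). The functions $f,g,r,s$ are continuously differentiable.

**Assumption 2** (Slow manifold). The function $\phi$ is continuously differentiable. On $\mathcal W\times\Theta$, positive constants $L_{\phi,x}$ and $L_{\phi,u}$ bound $\|\partial\phi/\partial x\|$ and $\|\partial\phi/\partial u\|$, respectively.

**Slow subsystem safety constraint and CBF:** Let $h_x$ be continuously differentiable, with safe set $\mathcal C_x=\{x\mid h_x(x)\ge0\}$. Its derivatives along the full and reduced models are
$$
G(w,z,\theta)=\nabla h_x(x)^\top F(w,z,\theta),\qquad
\bar G(w,\theta)=G(w,\phi(w,\theta),\theta).
$$
The adaptive CBF inequality of [1] is
$$
\bar G(w,\hat\theta)\ge-\alpha_x(h_x(x))+\gamma_x+\sigma_x(x)\beta_\theta(t). \tag{3}
$$
Here $\gamma_x>0$, the function $\alpha_x$ is of extended class $\mathcal K$, and $\sigma_x=\sigma_{x0}\|\nabla h_x\|$. The number $\sigma_{x0}$ is a Lipschitz constant of $\theta\mapsto F(w,\phi(w,\theta),\theta)$, uniform in $w$. Thus $|\bar G(w,\theta)-\bar G(w,\hat\theta)|\le\sigma_x\beta_\theta$, and so
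$$
\text{(3) and } h_x(x)\le0\quad\Longrightarrow\quad \bar G(w,\theta)\ge\gamma_x. \tag{4}
$$
The adaptation and the function $\alpha_x$ enter the proof only through (4).

**Constants:** The set $\mathcal Z'=\mathcal Z\cup\phi(\mathcal W\times\Theta)$ is compact. Let $D$ be its diameter. On $\mathcal W\times\mathcal Z'\times\Theta$, let $H$ bound $|G|$, and let $L>0$ be a Lipschitz constant of $R$ with respect to $w$. All constants below are uniform in $\theta$, so the true parameter is dropped from the notation.

## III. Robust Slow-State Safety

Assumptions 1–3 are taken from [1]. Assumption 4 is weaker than its counterpart there, which concerns all of $\mathcal C_x$.

**Assumption 3** (Frozen boundary-layer stability). There are $c,\lambda>0$ and a class-$\mathcal K$ function $\mu$ such that, for every constant $w\in\mathcal W$, every $\theta\in\Theta$, and every bounded disturbance $\delta$, solutions of $d\zeta/d\tau=R(w,\zeta)+\delta$ satisfy
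$$
\|\zeta(\tau)-\phi(w)\|\le ce^{-\lambda\tau}\|\zeta(0)-\phi(w)\|+c\mu\big(\|\delta\|_{L^\infty[0,\tau]}\big). \tag{5}
$$

**Assumption 4** (CBF condition). The controller satisfies (3) at every time at which $h_x(x(t))=0$.

The next assumption is needed only for the explicit bound of [1].

**Assumption 5** (Estimates along the trajectory).

(i) Inequality (3) holds at all times. So does the mismatch bound
$$
|G(w,z)-\bar G(w)|\le\rho(\|z-\phi(w)\|) \tag{6}
$$
for a fixed class-$\mathcal K$ function $\rho$.

(ii) When $w=w(\varepsilon\tau)$ follows a closed-loop solution, solutions of
$$
de/d\tau=R(w,\phi(w)+e)+\delta \tag{7}
$$
still satisfy $\|e(\tau)\|\le ce^{-\lambda\tau}\|e(0)\|+c\mu(\|\delta\|_{L^\infty[0,\tau]})$.

In [1], inequalities (3) and (6) are assumed on the safe sets, but are applied at all times to derive [1, eq. (33)]. Likewise, (5) is assumed for a frozen system, but is applied in the form (ii) to prove [1, Lemma 1]. Condition (ii) coincides with Assumption 3 when $R(w,\phi(w)+e)$ does not depend on $w$, as in both examples of [1].

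We first record the freezing estimate.

**Lemma 1** (Freezing at time $a$). *Under Assumptions 1–3, let $0<T\le N$ and $a\ge0$. If $t\in[a,a+\varepsilon N]$ and $t\ge\varepsilon T$, then*
$$
\|z(t)-\phi(w(a))\|\le cDe^{-\lambda T}+c\mu(\varepsilon LVN).
$$

*Proof.* Write the fast equation as $\varepsilon\dot z=R(w(a),z)+\delta$, where $\delta=R(w,z)-R(w(a),z)$. Every point of $[t-\varepsilon T,t]$ is within $\varepsilon N$ of $a$, so (2) gives $\|\delta\|\le\varepsilon LVN$ there. Apply (5) on this interval, whose length in fast time is $T$. ∎

We now state the main result.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) There are constants $\varepsilon^\star,N>0$ such that, for all $0<\varepsilon\le\varepsilon^\star$, every closed-loop solution with $x(0)\in\mathcal C_x$ satisfies*
$$
h_x(x(t))\ge-HN\varepsilon\quad\forall t\ge0,\qquad\quad h_x(x(t))\ge0\quad\forall t\ge N\varepsilon. \tag{8}
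$$

*(b) If Assumption 5 also holds, then (a) is true, for a suitable $N$, with*
$$
\varepsilon^\star=\frac1{\overline E}\,\mu^{-1}\!\Big(\frac{\rho^{-1}(\gamma_x)}{2c}\Big),\qquad \overline E=L_{\phi,x}M_x+L_{\phi,u}\overline U, \tag{9}
$$
*whenever this expression is defined.*

*Proof.* Write $h(t)=h_x(x(t))$, so that $\dot h=G(w,z)$ and $|\dot h|\le H$.

(a) Put $\nu=\gamma_x/2$. By uniform continuity on $\mathcal W\times\mathcal Z'\times\Theta$, there is $d>0$ such that $G$ changes by at most $\nu$ when $w$ and $z$ each move by at most $d$. Choose $T>0$ and $N$ with
$$
cDe^{-\lambda T}\le d/4,\qquad N=T(1+H/\nu), \tag{10}
$$
and then choose $\varepsilon^\star>0$ with
$$
\varepsilon^\star VN\le d,\qquad c\mu(\varepsilon^\star LVN)\le d/2. \tag{11}
$$

Let $\varepsilon\le\varepsilon^\star$, and suppose that $h(t_1)<0$ for some $t_1\ge\varepsilon N$. Let $a$ be the last zero of $h$ before $t_1$, and put $b=\min\{t_1,a+\varepsilon N\}$. Then $b\ge\varepsilon N$ and $h<0$ on $(a,b]$. We claim that
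$$
\dot h(t)\ge\nu\quad\text{for all }t\in[a,b]\text{ with }t\ge\varepsilon T. \tag{12}
$$
Indeed, $\|w(t)-w(a)\|\le d$ by (2), and $\|z(t)-\phi(w(a))\|\le d$ by Lemma 1. Hence $\dot h(t)\ge\bar G(w(a))-\nu\ge\nu$, by (4) at time $a$.

Now integrate from $h(a)=0$. If $a\ge\varepsilon T$, then (12) gives $h(b)>0$. If $a<\varepsilon T$, it gives
$$
h(b)\ge-H\varepsilon T+\nu\varepsilon(N-T)=0 .
$$
Both cases contradict $h(b)<0$. Therefore $h(t)\ge0$ for $t\ge\varepsilon N$. At earlier times, $h(t)\ge-Ht\ge-HN\varepsilon$.

(b) Take instead $d=\rho^{-1}(\gamma_x)$ and $\nu=\gamma_x-\rho(3d/4)>0$, with $T$ and $N$ as in (10). Only (12) has to be checked again.

In fast time, $e=z-\phi(w)$ solves (7) with $\delta=-\varepsilon\frac{d}{dt}\phi(w)$, whose norm is at most $\varepsilon\overline E$ almost everywhere. By (9), $\varepsilon\le\varepsilon^\star$ means that $c\mu(\varepsilon\overline E)\le d/2$. Assumption 5(ii) thus gives $\|e\|\le d/4+d/2$ for $t\ge\varepsilon T$. Since $h\le0$ on $[a,b]$, (4) and (6) give $\dot h\ge\gamma_x-\rho(3d/4)=\nu$ at the times in (12). ∎

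**Remark 1.** Inequalities (8) give the practical and strict safety conclusions of [1, Thm. 1], with $\delta_x(\varepsilon)=HN\varepsilon$ and $\underline t(\varepsilon)=N\varepsilon$. Formula (9) is [1, eq. (31)]. The local Lipschitz conditions placed there on $\alpha_x$, $\mu$, and $\rho$ are not needed. Example 2 shows that neither order in (8) can be improved.

**Remark 2.** Under the printed assumptions of [1], conditions (10)–(11), with $d$ and $\nu$ from part (a), are a valid substitute for (9). If Assumption 5(i) is added, but not 5(ii), then (9) is valid with $\overline E$ replaced by $LVT$, where $T$ is the constant from part (b). Indeed, Lemma 1 with $a=t$ and $N=T$ then supplies the bound $\|e\|\le3d/4$ for $t\ge\varepsilon T$, which was the only use of 5(ii).

## IV. Joint Slow-Fast Safety

Let a continuously differentiable function $h_z(x,z)$ describe a constraint on the fast state. Put $\sigma_z=\sigma_{z0}\|\nabla_zh_z\|$, where $\sigma_{z0}$ is a Lipschitz constant of $R$ with respect to $\theta$ on $\mathcal W\times\mathcal Z\times\Theta$.

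**Assumption 6** (Fast CBF condition). For some $\gamma_z>0$ and some extended class-$\mathcal K$ function $\alpha_z$, the controller satisfies at all times
$$
\nabla_zh_z^\top R(w,z,\hat\theta)\ge-\alpha_z(h_z)+\gamma_z+\sigma_z\beta_\theta(t). \tag{13}
$$

**Assumption 7** (Gradient bound). For some $K_z>0$, we have $\|\partial h_z/\partial x\|\le K_z$ on $\mathcal X\times\mathcal Z$.

In [1], feasibility of (13) is stated on the joint safe set, while the proof and the safety filter impose (13) at all times, as we do here. The following theorem gives the conclusions of [1, Thm. 2]. The computation for $h_z$ is the one made there.

**Theorem 2.** *Let Assumptions 1–4, 6, and 7 hold. Take $\varepsilon^\star$ and $N$ from Theorem 1(a), or from Theorem 1(b) if Assumption 5 holds. If $0<\varepsilon\le\min\{\varepsilon^\star,\gamma_z/(K_zM_x)\}$, then every closed-loop solution starting with $h_x\ge0$ and $h_z\ge0$ satisfies (8), and $h_z(x(t),z(t))\ge0$ for all $t\ge0$.*

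*Proof.* Theorem 1 gives (8). Whenever $h_z\le0$, inequality (13) and the choice of $\sigma_z$ give
$$
\varepsilon\dot h_z=\nabla_zh_z^\top R(w,z,\theta)+\varepsilon\frac{\partial h_z}{\partial x}\dot x\ge\gamma_z-\varepsilon K_zM_x\ge0 .
$$
Hence $h_z$ cannot pass from zero to a negative value. ∎

## V. Examples

These examples are not used in the proofs above. They show that neither half of Assumption 5 can be omitted from Theorem 1(b). Each satisfies Assumptions 1–5 of [1] as printed, and yet has a solution that starts safe and is unsafe for all $t>0$, at a value of $\varepsilon$ allowed by (9).

In both examples, $\Theta=\{0\}$, $\beta_\theta=0$, $\alpha_x(h)=h$, and $\gamma_x=1$, and there is no fast constraint. Also $\phi\equiv0$, so any positive $L_{\phi,x}$ and $L_{\phi,u}$ are admissible. Smaller values of these constants or of $M_x$ would only increase (9).

The failure is exhibited at $\varepsilon=1$, but this is only a choice of time unit. Multiplying $F$, $\alpha_x$, $\gamma_x$, $\rho$, $M_x$, and $\overline U$ by $k>0$ moves both the failure and the bound (9) to $\varepsilon=1/k$.

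### A. Example 1: Rotating fast dynamics

This example uses a rotating linear system of Markus–Yamabe type [10], [11]. Let $J$ be the planar rotation by $\pi/2$. With $x=(p,q)\in\mathbb R^2\times\mathbb R$ and $z\in\mathbb R^2$, consider
$$
\dot p=Jp,\qquad \dot q=-q+u-\|z\|^2,\qquad \varepsilon\dot z=-z-2Bz,\qquad B=p(Jp)^\top .
$$
Take $\mathcal X=\{\|p\|\le1\}\times[-2,1]$, $\mathcal Z=\{\|z\|^2\le2\}$, $\mathcal U=[0,1]$, $h_x=q$, and $u\equiv1$.

*Verification of assumptions:* The norm of $p$ is constant. The norm of $z$ is nonincreasing, because $2|z^\top Bz|\le\|z\|^2$. Moreover, $\dot q\le0$ at $q=1$ and $\dot q\ge0$ at $q=-2$. Hence $\mathcal X\times\mathcal Z$ is invariant. Inequalities (3) and (6) hold everywhere with $\rho(y)=y^2$, so Assumption 5(i) holds.

Since $B^2=0$ and $\|B\|\le1$, the frozen transition matrix satisfies
$$
\|e^{-\tau}(I-2\tau B)\|\le(1+2\tau)e^{-\tau}\le2e^{-\tau/2}.
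$$
Variation of constants gives (5) with $c=2$, $\lambda=1/2$, and $\mu(y)=2y$. With $M_x=4$, $\overline U=1$, and $L_{\phi,x}=L_{\phi,u}=1/40$, formula (9) gives $\varepsilon^\star=1$.

*Unsafe solution:* Let $\varepsilon=1$ and $\|p(0)\|=1$. Then $z=p-Jp$ solves the fast equation, since both sides equal $p+Jp$. Thus $\|z\|^2\equiv2$, and $q(0)=0$ gives
$$
h_x(x(t))=e^{-t}-1<0\quad\forall t>0 .
$$
This solution also contradicts [1, Lemma 1], which would give $\limsup_{t\to\infty}\|z(t)\|\le1/2$.

### B. Example 2: CBF inequality enforced only on the safe set

Consider
$$
\dot x=u-z,\qquad\varepsilon\dot z=-z,\qquad u=\big|1-|x|\big|,
$$
with $\mathcal X=[-3,1]$, $\mathcal Z=\mathcal U=[0,2]$, and $h_x=x$.

*Verification of assumptions:* We have $\dot x\le0$ at $x=1$ and $\dot x\ge0$ at $x=-3$, so $\mathcal X\times\mathcal Z$ is invariant. Also $|\dot u|\le|\dot x|\le2$. On $[0,1]$, the input $u=1-x$ satisfies (3). Inequality (6) holds everywhere with $\rho(y)=y$. Assumptions 3 and 5(ii) hold with $c=\lambda=1$ and $\mu(y)=y$. With $M_x=\overline U=2$ and $L_{\phi,x}=L_{\phi,u}=1/8$, formula (9) gives $\varepsilon^\star=1$.

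*Unsafe solution:* At $\varepsilon=1$, the functions $x=e^{-t}-1$, $z=2e^{-t}$, and $u=e^{-t}$ form a solution with $h_x<0$ for all $t>0$.

*Sharpness of (8):* Keep $x(0)=0$ and $z(0)=2$, and let $0<\varepsilon\le1$. For $t\le\varepsilon$, we have $|x|\le2$ and hence $u\le1$. Therefore
$$
x(\varepsilon)\le\int_0^\varepsilon\big(1-2e^{-t/\varepsilon}\big)\,dt<-\varepsilon/4 .
$$
Neither the violation nor the recovery time can thus be $o(\varepsilon)$ in general.

## VI. Conclusion

For bounded trajectories with rate-limited inputs, an exponentially ISS frozen fast subsystem, and a positive CBF margin, slow-state safety for small $\varepsilon$ follows from one frozen estimate at the exit time and one integration. The violation and the recovery time are both $O(\varepsilon)$, and these orders are optimal. The explicit bound of [1] follows from the same integration when its hypotheses hold along the whole trajectory, and it can fail otherwise. Finding less conservative bounds than (11) from frozen stability data alone is a natural next question.
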